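# Heavy Tails and Small Risk Aversion in Optimal Liquidation with a Condition on Minimum Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksu, Popier and Sezer study an Almgren–Chriss order that has to be completed only if the closing price is above a given level. They maximize expected proceeds, a criterion obtained from exponential utility by formally letting the risk aversion $\gamma$ tend to $0$. We ask how risky the resulting strategy is and whether that limit is valid. We assume a Brownian price, constant volume, transaction costs of power $\hat p>1$, and a permanent impact that satisfies their non-explosion condition. Let $p$ be the conjugate of $\hat p$.

We prove that the realized transaction cost of the optimal strategy has a Pareto tail. Its index $\beta$ is given by an eigenvalue problem and depends on $\hat p$ alone. It satisfies $\beta>(p+1)/2$, and also $\beta<p$ when $\hat p\ge 3/2$. The proceeds therefore have infinite variance for $\hat p\ge2$ and finite variance for $\hat p\le 3/2$.

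For $\hat p>2$ the limit $\gamma\to0$ fails: every strategy with finite expected exponential utility closes the position almost surely, whatever the price. For $\hat p\le2$ the optimal certainty equivalent converges to the risk neutral value. The error has exact order $\gamma$, $\gamma\log(1/\gamma)$ or $\gamma^{\beta-1}$ according as $\beta>2$, $\beta=2$ or $\beta<2$. Quadratic costs fall in the last case, with $3/2<\beta<2$.

## 1 Introduction

In the classical implementation shortfall (IS) order of Almgren and Chriss [2], a position must be closed by time $T$. Kruse and Popier [9] and Bank and Voß [3] impose this constraint only on an event $\mathbf S$. Aksu, Popier and Sezer [1] add a permanent price impact and define $\mathbf S$ through a minimum price. In their first example, trading is always allowed and $\mathbf S$ is the event that the unaffected closing price is at least a given level. The present work concerns this order, with the Brownian price and constant volume used in the numerical study of [1].

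The criterion in [1] is the expected terminal wealth, introduced as the limit of exponential utility when the risk aversion $\gamma$ tends to $0$. For the classical order this step is harmless. The risk neutral trader sells at constant speed, pays a deterministic transaction cost, and has a risk premium of order $\gamma$. For the conditional order the transaction cost is random, although the simulations in [1, Section 5] show it concentrated near a constant. We ask whether this cost has a variance, and whether the risk neutral problem really is the limit of the risk averse ones.

Exponential utility and the law of the output are listed as future work in [1]. To our knowledge, the validity of the limit and the existence of the variance have not been questioned. The value functions in [1, 3, 9] are expectations of additive costs and do not decide these points.

Section 2 gives the model. Section 3 recalls the optimal strategy $Q^*$ and defines an exponent $\beta$. Without permanent impact the value function is self-similar, with a profile $f$ solving an ordinary differential equation; this is due to Dolinsky, Gottesman and Gurel-Gurevich [4]. We define $\beta$ through the principal eigenvalue of a harmonic oscillator perturbed by a multiple of $f^{p-1}$. For $p=2$, operators of this kind appear in the work of Mueller, Mytnik and Perkins [10] on super-Brownian motion, and our identity (13) is then the eigenvalue computed by Hughes and Perkins [7, Proposition 3.5]. That identity bounds $\beta$ from below. The upper bound, which is what makes the variance infinite, comes from a new differential inequality for $f$ (Lemma 5). Together they give
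$$\frac{p+1}{2}<\beta<p\qquad\text{for }\hat p\ge 3/2 .$$

In Section 4 we prove that the transaction cost of $Q^*$ exceeds $x$ with probability asymptotic to $c\,x^{-\beta}$ (Proposition 4.1). The reason is that the algorithm postpones trading while the price lingers slightly below the minimum. If the price then crosses shortly before $T$, the remaining position has to be sold very quickly. On a logarithmic time scale the cost becomes a perpetuity, to which the theorem of Kesten [8] and Goldie [6] applies.

Section 5 treats exponential utility. For $\hat p>2$, a trader with any $\gamma>0$ never uses the right to keep part of the position, and the value is discontinuous at $\gamma=0$ (Proposition 5.1). The closest earlier result is [4, Theorem 3.1], where a risk neutral trader liquidates fully because the running cost is exponential in the trading rate. For $\hat p\le2$ the value is continuous at $\gamma=0$, and we determine the order of convergence (Proposition 5.2). For quadratic costs it is $\gamma^{\beta-1}$, strictly between $\gamma$ and $\sqrt\gamma$. In that case the least variance compatible with an expected cost within $\varepsilon$ of the optimum has order $\varepsilon^{-(2-\beta)/(\beta-1)}$. Section 6 lists what remains open.

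## 2 Definitions

Let $W$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$. Fix $\hat p>1$ and let $p$ be its Hölder conjugate. We abbreviate
$$r=\hat p,\qquad n=r-1=\frac1{p-1},\qquad x^{\langle b\rangle}=|x|^b\operatorname{sgn}x .$$
Note that $np=r$, $(p-1)r=p$ and $pr=n+2+1/n$.

The unaffected price is $S_0+\sigma W_t$ with $\sigma>0$. The volume $\mathrm{Vol}$ and the cost coefficient $\eta$ are positive constants, and $K\ge0$ is the permanent impact parameter. By [1, Section 2.1], a position process $Q$ starting from $q_0>0$ produces the terminal wealth
$$q_0S_0-Kq_0^r+K|Q_T|^r+\sigma\int_0^TQ_t\,dW_t-\eta\,\mathrm{Vol}^{1-r}\int_0^T|Q'_t|^r\,dt .$$
We choose the units of time, quantity and money so that $T=q_0=\eta\,\mathrm{Vol}^{1-r}=1$. In these units [1, Assumption 1] takes the following form, which we assume throughout.

**Assumption 1.** $0\le K<1$.

Fix $\ell\in\mathbb R$ and put $\mathbf S=\{W_1\ge\ell\}$. Define
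$$C(Q)=\int_0^1|Q_t'|^r\,dt,\qquad \Gamma(Q)=C(Q)-K|Q_1|^r-\sigma\int_0^1Q_t\,dW_t .$$
Thus $C(Q)$ is the transaction cost, and the terminal wealth is a constant minus the shortfall $\Gamma(Q)$.

**Definition 2.1.** $\mathcal A_q$ is the set of adapted, absolutely continuous processes $Q$ such that $Q_0=q$, $\mathbb E\,C(Q)<\infty$, and $Q_1=0$ almost surely on $\mathbf S$. We write $\mathcal A=\mathcal A_1$.

Since $\sup|Q|\le|q|+C(Q)^{1/r}$, the stochastic integral is a martingale for $Q\in\mathcal A_q$. Hence
$$J(Q):=\mathbb E\,\Gamma(Q)=\mathbb E\big[C(Q)-K|Q_1|^r\big].$$
The optimal certainty equivalents of the shortfall are
$$R(0)=\inf_{Q\in\mathcal A}J(Q),\qquad R(\gamma)=\inf_{Q\in\mathcal A}\frac1\gamma\log\mathbb E\,e^{\gamma\Gamma(Q)}\quad(\gamma>0).\tag{1}$$

The letter $c$ denotes positive constants that may change from line to line. They depend only on $r,K,\ell,\sigma$ and on any parameter shown as a subscript. We write $\asymp$ for two-sided bounds with such constants. The standard normal distribution function and density are $\Phi$ and $\varphi$.

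**Lemma 1.** *Let $\overline W=\sup_{t\le1}|W_t|$. For every $Q\in\mathcal A$,*
$$\Gamma(Q)\ge\tfrac12(1-K)\,C(Q)-c\,(1+\overline W^{\,p}).$$

*Proof.* We have $|Q_1|\le1+C(Q)^{1/r}$. Integration by parts gives $|\int_0^1Q\,dW|\le\overline W(1+2C(Q)^{1/r})$. The claim follows from Young's inequality and $K<1$. ∎

## 3 PDE Analysis

### 3.1 The risk neutral strategy

The optimal strategy is identified in [1, Proposition 4.2], and in [4] when $K=0$. We rederive it because we need an exact formula for the loss of any other strategy.

With $\theta=1-t$ denoting the remaining time, the relevant equation is
$$\partial_\theta u=\tfrac12\partial_x^2u-n|u|^p.\tag{2}$$
Let $u^N$ be its bounded mild solution with initial value $N\mathbf 1_{\{x\ge0\}}-K\mathbf 1_{\{x<0\}}$. Comparison with solutions that do not depend on $x$ gives
$$z(\theta):=-K(1-K^{p-1}\theta)^{-n}\le u^N(\theta,x)\le(\theta+N^{1-p})^{-n}.$$
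So $u^N$ exists for $\theta\le1$, and for all $\theta$ when $K=0$. As $N\uparrow\infty$ it increases to a function $u\ge z$, which is a classical solution for $\theta>0$ by interior regularity. We write $u_0^N$ and $u_0$ for these functions when $K=0$. Set
$$\mathcal L=\tfrac12\partial_y^2+\tfrac y2\partial_y,\qquad f=u_0(1,\cdot),\qquad g=f^{p-1}.$$

**Lemma 2.** *We have $u_0(\theta,x)=\theta^{-n}f(x/\sqrt\theta)$ and $u_0+z\le u\le u_0$. The function $f$ is smooth, $f'>0$, and for some constant $\mu$,*
$$\mathcal Lf=-nf(1-g),\qquad \Phi(y)\le f(y)\le\Phi(y+\mu).\tag{3}$$

*Proof.* Uniqueness gives $\lambda^nu_0^N(\lambda\theta,\sqrt\lambda x)=u_0^{\lambda^nN}(\theta,x)$. Letting $N\to\infty$ yields the self-similar form, and with it the equation in (3).

The function $(\theta+N^{1-p})^{-n}\Phi(x/\sqrt\theta)$ is a subsolution of (2) with the same initial value as $u_0^N$. This gives the lower bound on $f$.

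Let $\mu=\sup 2n\Phi(1-\Phi^{p-1})/\varphi$, which is finite. Since $\mathcal L\Phi(\cdot+\mu)=-\frac\mu2\varphi(\cdot+\mu)$, the function $\bar u=\theta^{-n}\Phi(x/\sqrt\theta+\mu)$ is a supersolution. For small $\varepsilon$ we have $\bar u(\varepsilon,\cdot)\ge u_0^N(0,\cdot)$, and hence $u_0^N(\theta,\cdot)\le\bar u(\theta+\varepsilon,\cdot)$. This gives the upper bound.

In particular $0<f<1$, so $f$ is smooth. It is nondecreasing by comparison. By (3), the nonnegative function $e^{y^2/2}f'$ is strictly decreasing, so $f'>0$.

Finally, $|u_0^N+z|^p\le(u_0^N)^p+|z|^p$ because the two terms have opposite signs. Thus $u_0^N+z$ is a subsolution, and comparison gives $u_0^N+z\le u^N\le u_0^N$. ∎

For $t<1$ define
$$Y_t=u(1-t,W_t-\ell),\qquad a_t=Y_t^{\langle p-1\rangle},\qquad Q_t^*=\exp\Big(-\int_0^ta_v\,dv\Big).$$
Since $a$ is bounded below, $Q^*$ is bounded. We write $Y^0,a^0,Q^0$ for these processes when $K=0$. Let
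$$D(v,\bar v)=|v|^r-|\bar v|^r-r\,\bar v^{\langle r-1\rangle}(v-\bar v).$$
This is nonnegative and vanishes only for $v=\bar v$.

**Lemma 3.** *For every $Q\in\mathcal A_q$,*
$$J(Q)=Y_0|q|^r+\mathbb E\int_0^1D(Q'_t,-a_tQ_t)\,dt.\tag{4}$$
*The process $Q^*$ is the unique minimizer of $J$ on $\mathcal A$, and $R(0)=Y_0<1$.*

*Proof.* We have $D(Q',-aQ)=|Q'|^r+n|Y|^p|Q|^r+rYQ^{\langle r-1\rangle}Q'$. Itô's formula and (2) therefore give, for $t<1$,
$$\mathbb E\Big[\int_0^t|Q'|^r\,dv+Y_t|Q_t|^r\Big]=Y_0|q|^r+\mathbb E\int_0^tD(Q',-aQ)\,dv.\tag{5}$$
The local martingale term has mean zero. Indeed, $Y$ is bounded on $[0,t]$, so that term is dominated by a multiple of $|q|^r+\int_0^t|Q'|^r$.

Since $Y_t\ge z(1-t)\to-K$, letting $t\uparrow1$ proves "$\le$" in (4). Identity (5) also holds with $u^N$ in place of $u$. In that case its left side tends to $J(Q)$ by dominated convergence, because $Q_1=0$ on $\mathbf S$. Fatou's lemma as $N\to\infty$ then proves "$\ge$".

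For $Q^*$ the last term of (5) vanishes, so $\mathbb E\,C(Q^*)<\infty$. On $\{W_1>\ell\}$, Lemma 2 gives $(1-t)a_t\to1$, so $Q_1^*=0$. Thus $Q^*\in\mathcal A$. The remaining claims follow from (4) and $Y_0\le f(-\ell)$. ∎

The next lemma reduces our estimates to the case without permanent impact.

**Lemma 4.** *The ratio $\varrho=Q^*/Q^0$ is nondecreasing, $\varrho_0=1$, and $\varrho_{t'}\le\varrho_t\exp(c(1-t)^{n\wedge1})$ for $t\le t'<1$. For every $\delta\in(0,1)$,*
$$(1-\delta)\,\varrho^r|(Q^0)'|^r-c_\delta\le|(Q^*)'|^r\le(1+\delta)\,\varrho^r|(Q^0)'|^r+c_\delta.\tag{6}$$

*Proof.* By Lemma 2, $0\le Y^0-Y\le|z(1)|$, and both $\theta^nY$ and $\theta^nY^0$ are bounded. On bounded sets the map $x\mapsto x^{\langle p-1\rangle}$ is Hölder continuous of order $1\wedge(p-1)$. Hence $0\le\theta(a^0-a)\le c\,\theta^{n\wedge1}$. Integrating $a^0-a$ gives the assertions on $\varrho$.

The quantities $|(Q^*)'|^n=|Y|(Q^*)^n$ and $|\varrho\,(Q^0)'|^n=Y^0(Q^*)^n$ differ by at most $c$. Raising them to the power $p$ gives (6). ∎

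### 3.2 The exponent $\beta$

For $m\ge0$ consider on $L^2(\mathbb R)$ the operator
$$\mathcal H_m=-\tfrac12\partial_y^2+\tfrac18y^2+\tfrac14+m\,g(y).$$
It is related to $\mathcal L$ by
$$(\mathcal L-mg)(e^{-y^2/4}\psi)=-e^{-y^2/4}\,\mathcal H_m\psi.\tag{7}$$
As a bounded perturbation of the harmonic oscillator, $\mathcal H_m$ has a simple lowest eigenvalue $\Lambda(m)$, given by the Rayleigh principle. The corresponding eigenfunction is smooth, bounded and positive. We have $\Lambda(0)=1/2$.

**Proposition 3.1.** *The equation $\Lambda(r\beta)=n\beta$ has a unique positive solution $\beta$, which depends on $\hat p$ only. It satisfies $\beta>(p+1)/2$. If $\hat p\ge3/2$, then also $\beta<p$.*

The proof rests on the following lemma. Put
$$\pi=f'/f,\qquad \kappa=-\pi'/\pi .$$

**Lemma 5.** *The functions $\pi$ and $\kappa$ are positive and $O(1+|y|)$, and $f'(y)\le e^{-y^2/2+c(1+|y|)}$. If $n\ge1/2$, then $\kappa^2\ge g/n$ on $\mathbb R$, with strict inequality for large $|y|$.*

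*Proof.* Note that $g'=g\pi/n$. Equation (3) and two differentiations give
$$\kappa=\pi+y+2n(1-g)/\pi,\tag{8}$$
$$\kappa'=\kappa^2-(y+2\pi)\kappa+1-2g,\tag{9}$$
$$\mathcal M\kappa=2\pi(\kappa^2-g/n),\quad\text{where }\ \mathcal Mv:=v''+(y+2\pi-2\kappa)v'+v.\tag{10}$$

*Step 1: behavior at infinity.* For $y\ge0$, let $F(y)$ be either $f(-y)$ or $1-f(y)$. In both cases $F''+yF'+bF=0$ for a bounded function $b$. So $P=-F'/F>0$ satisfies $P'=P(P-y)+b$. We claim that $|P-y|<1$ for all large $y$.

If $P-y\ge1$ at a sufficiently large point, then $(P-y)'\ge(P-y)^2$ from that point on. This makes $P$ explode, which is impossible.

For large $y$ we have $P'\le-1$ wherever $1\le P\le y-1$. So if $P\le y-1$ at a sufficiently large point, then $P\le1$ eventually. This gives $F\ge ce^{-y}$, contradicting (3), and the claim follows.

The claim, (3) and (8) give the stated growth bounds. They also give $|\pi+y|<1$ near $-\infty$.

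*Step 2: lower bounds on $\kappa$.* By (8), $\kappa>y$. By (9) and $f''/f'=\pi-\kappa$,
$$\big(\kappa ff'e^{y^2/2}\big)'=(1-2g)\,ff'e^{y^2/2}.$$
The function $\kappa ff'e^{y^2/2}$ thus first increases and then decreases. It tends to $0$ at $-\infty$ and is positive for $y\ge0$. Hence $\kappa>0$ everywhere.

Near $-\infty$, (9) now gives $\kappa'\ge\frac12-(|y|+2)\kappa$. Gronwall's inequality on $[y-1,y]$ yields $\kappa(y)\ge c/|y|$ there. Put $\nu=\sqrt{g/n}$. Since $\nu$ is bounded and has Gaussian decay at $-\infty$,
$$\kappa/\nu\to\infty\quad\text{as }|y|\to\infty.\tag{11}$$

*Step 3: a minimum principle.* We have $\nu'=\nu\pi/(2n)$, and (8) can be written as $y\pi=\pi\kappa-\pi^2-2n+2n^2\nu^2$. These relations and the arithmetic-geometric mean inequality give
$$\mathcal M\nu=\frac{\nu}{2n}\Big[\Big(1+\frac1{2n}\Big)\pi^2+2n^2\nu^2-2\pi\kappa\Big]\ge\frac{\pi\nu}{n}\Big(\sqrt{2n^2+n}\;\nu-\kappa\Big).\tag{12}$$

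Let $n\ge1/2$, so that $2n^2+n\ge1$. By (11), the function $\rho=\kappa/\nu$ attains its minimum. Suppose that $\rho<1$ at a minimum point. There $\rho>0$, $\rho'=0$ and $\rho''\ge0$. Hence $\mathcal M\kappa\ge\rho\,\mathcal M\nu>0$ by (12), whereas (10) gives $\mathcal M\kappa<0$. This contradiction proves $\rho\ge1$. Strictness for large $|y|$ follows from (11). ∎

*Proof of Proposition 3.1.* By the Rayleigh principle, $\Lambda$ is concave and strictly increasing. Test functions supported far to the left show that $\Lambda(m)=o(m)$ as $m\to\infty$. So the concave function $b\mapsto\Lambda(rb)-nb$ starts at $1/2$ and tends to $-\infty$. It has a unique zero $\beta$, is positive before it, and is negative after it.

By Lemma 5, the functions $\psi_1=e^{y^2/4}f'$ and $\psi_2=\pi\psi_1$ have Gaussian decay, as do their first derivatives. Differentiating (3) gives $\mathcal Lf'=(rg-n-\frac12)f'$. By (7), $\psi_1$ is a positive eigenfunction of $\mathcal H_r$, and therefore
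$$\Lambda(r)=n+\tfrac12.\tag{13}$$
For $b=(p+1)/2$ we obtain $\Lambda(rb)>\Lambda(r)=nb$. Hence $\beta>(p+1)/2$.

For $h_2=f'^2/f$ the chain rule gives
$$\frac{\mathcal Lh_2}{h_2}=2\,\frac{\mathcal Lf'}{f'}-\frac{\mathcal Lf}{f}+\Big(\frac{f''}{f'}-\frac{f'}f\Big)^2=(n+2)g-r+\kappa^2 .$$
Since $pr=n+2+1/n$, this says that
$$\mathcal H_{pr}\psi_2=r\psi_2-(\kappa^2-g/n)\psi_2 .$$
If $\hat p\ge3/2$, Lemma 5 and the Rayleigh principle give $\Lambda(pr)<r=np$. Hence $\beta<p$. ∎

## 4 Distribution of the transaction cost

The aim of this section is the following result.

**Proposition 4.1.** *Let $\hat p>1$ and let Assumption 1 hold. There is $c_*\in(0,\infty)$ such that*
$$\lim_{x\to\infty}x^\beta\,\mathbb P(C(Q^*)>x)=\lim_{x\to\infty}x^\beta\,\mathbb P(\Gamma(Q^*)>x)=c_* .$$
*In particular, $C(Q^*)$ and $\Gamma(Q^*)$ have infinite variance if $\hat p\ge2$ and finite variance if $\hat p\le3/2$.*

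We pass to the time scale $t=1-e^{-s}$, $s\ge0$. Put $\chi=n-rg$ and
$$Z_s=\frac{W_t-\ell}{\sqrt{1-t}},\qquad \Pi_s=\frac{(Q_t^0)^r}{(1-t)^n},\qquad C_s=\int_0^t|(Q^0)'|^r\,dv.$$
Thus $\Pi_s$ is the cost of selling the position $Q_t^0$ at constant speed over the remaining time. The process $Z$ is a diffusion with generator $\mathcal L$ started at $-\ell$. We write $\mathbb P_y$ for its law when started at $y$. Since $a^0_t\,dt=g(Z_s)\,ds$,
$$\Pi_s=\exp\int_0^s\chi(Z_v)\,dv\le e^{ns},\qquad C_s=\int_0^sf(Z_v)^p\,\Pi_v\,dv.$$

Let $\psi$ be the lowest eigenfunction of $\mathcal H_{r\beta}$ with $\psi(0)=1$, and let $h=e^{-y^2/4}\psi$. Then $(\mathcal L+\beta\chi)h=0$ by (7), and $(\mathcal L+\chi)f=-f^p$ by (3). Consequently, with $V_s=f(Z_s)\Pi_s$, the processes
$$N_s=h(Z_s)\Pi_s^\beta\qquad\text{and}\qquad C_s+V_s\tag{14}$$
are nonnegative martingales. Both are bounded on bounded time intervals.

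Fix a smooth function $w:\mathbb R\to(0,1]$ with $w(y)=e^{-y^2/32}$ for $y\le-1$ and $w(y)=1$ for $y\ge0$. By (3) and the boundedness of $\psi$, we have $f+h\le cw$. Moreover $\mathcal Lw/w\to-\infty$ at $-\infty$, and $\chi\to-1$ at $+\infty$. Since $\beta>1$, there is $y_0$ such that
$$(\mathcal L+b\chi)w\le-w+c\,\mathbf 1_{[-y_0,y_0]}\qquad\text{for }b\in\{2,\beta\}.\tag{15}$$

**Lemma 6.** *Let $T_0=\inf\{s:Z_s=0\}$. There is $\delta>0$ such that, for all $y$ and $s$,*
$$\mathbb E_y\big[w(Z_s)\Pi_s^\beta;\ T_0>s\big]\le ce^{-\delta s}.$$

*Proof.* Choose a continuous, compactly supported $\iota\ge0$ with $(\mathcal L+\beta\chi)w\le-w+\iota$. For $y\ge0$ put
$$j(y)=\int_0^y\psi(v)^{-2}\int_v^\infty\frac{2\psi^2\iota}{h}(v')\,dv'\,dv .$$
For $y<0$ use the same formula with the integrals taken over $(y,0)$ and $(-\infty,v)$. Then $j$ is nonnegative and bounded. Away from $0$,
$$(\mathcal L+\beta\chi)(hj)=\frac{h}{2\psi^2}(\psi^2j')'=-\iota .$$
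The function $\tilde w=w+hj$ satisfies $w\le\tilde w\le cw$. Hence $(\mathcal L+\beta\chi)\tilde w\le-\delta\tilde w$ away from $0$, for some $\delta>0$. So $e^{\delta s}\tilde w(Z_s)\Pi_s^\beta$, stopped at $T_0$, is a supermartingale, which gives the bound. ∎

We use the following form of the Kesten–Goldie theorem [6, Theorem 4.1]. Let $M\ge0$ and $B>0$ satisfy
$$\mathbb EM^\beta=1,\qquad \mathbb E[M^\beta\log^+M]<\infty,\qquad \mathbb EB^\beta<\infty .$$
Suppose that the law of $\log M$ given $M>0$ is not concentrated on a lattice. If a finite variable $X\ge0$ is independent of $(M,B)$ and has the same law as $B+MX$, then $x^\beta\mathbb P(X>x)$ converges to a limit in $(0,\infty)$.

We also use the elementary fact that adding a variable in $L^\beta$ does not change such a limit.

*Proof of Proposition 4.1. Step 1: the tail of $C_\infty$ under $\mathbb P_0$.* Let
$$\zeta=\inf\{s\ge1:Z_s=0\},\qquad M=\Pi_\zeta\mathbf 1_{\{\zeta<\infty\}},\qquad B=C_\zeta .$$
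By (14), $C_\infty$ is finite. By the strong Markov property it has the law of $B+MX$, where $X$ is a copy of $C_\infty$ independent of $(M,B)$. Lemma 6, applied from time $1$, gives
$$\mathbb E_0\big[w(Z_s)\Pi_s^\beta;\ \zeta>s\big]\le ce^{-\delta s}.\tag{16}$$

Optional stopping gives $1=\mathbb E_0[M^\beta;\zeta\le s]+\mathbb E_0[N_s;\zeta>s]$. By (16), it follows that $\mathbb E_0M^\beta=1$ and $\mathbb E_0[M^\beta;\zeta>s]\le ce^{-\delta s}$. Since $\log^+M\le n\zeta$, we get $\mathbb E_0[M^\beta\log^+M]<\infty$. Minkowski's inequality, (16) and $f^{p\beta}\le cw$ give
$$\|B\|_\beta\le\int_0^\infty\big\|f(Z_s)^p\,\Pi_s\mathbf 1_{\{\zeta>s\}}\big\|_\beta\,ds<\infty .$$

To check the lattice condition, take a continuous path $\omega$ on $[0,1]$ with $\omega(0)=\omega(1)=0$, and $\varepsilon>0$. With positive probability, $Z$ stays within $\varepsilon$ of $\omega$ on $[0,1]$ and $\zeta<1+\varepsilon$. So $\int_0^1\chi(\omega(s))\,ds$ lies in the support of $\log M$. These values fill an interval, because $\chi$ is not constant.

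The Kesten–Goldie theorem now gives $x^\beta\mathbb P_0(C_\infty>x)\to c_0\in(0,\infty)$.

*Step 2: an arbitrary starting point.* Under $\mathbb P_y$, the variable $C_\infty$ has the law of $C_{T_0}+M_0X$. Here $M_0=\Pi_{T_0}\mathbf 1_{\{T_0<\infty\}}$, and $X$ is independent of $(C_{T_0},M_0)$ with the law studied in Step 1. As in that step, Lemma 6 gives $\mathbb E_yM_0^\beta=h(y)$ and $\sup_y\mathbb E_yC_{T_0}^\beta<\infty$. Conditioning on $M_0$ and using dominated convergence, we obtain
$$x^\beta\mathbb P_y(C_\infty>x)\to c_0h(y),\qquad \sup_{x>0,\,y}x^\beta\mathbb P_y(C_\infty>x)<\infty.\tag{17}$$

*Step 3: permanent impact.* Fix $t=1-e^{-s}<1$ and let $X_t=\varrho_t^r(C_\infty-C_s)$. The Markov property and (17) give
$$x^\beta\mathbb P(X_t>x)\to c_0\,\mathbb E\big[\varrho_t^{r\beta}N_s\big]\in(0,\infty).$$
By Lemma 4, for every $\delta\in(0,1)$,
$$(1-\delta)X_t-c_\delta\le C(Q^*)\le(1+\delta)e^{c(1-t)^{n\wedge1}}X_t+c_{\delta,t}.$$
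So the upper and lower limits of $x^\beta\mathbb P(C(Q^*)>x)$ are positive and finite. Letting $\delta\downarrow0$ and $t\uparrow1$ shows that their ratio is $1$.

Since $Q^*$ is bounded, $\Gamma(Q^*)-C(Q^*)$ has moments of all orders, so $\Gamma(Q^*)$ has the same tail. The statements on variances follow from Proposition 3.1. ∎

**Remark 1.** The transaction cost term simulated in [1, Section 5] is $A_3=C(Q^*)/(1-Q_1^*)$, with $\hat p=2$. Since $Q^*$ is bounded, Proposition 4.1 gives $\mathbb EA_3^2=\infty$.

**Remark 2.** The proof of [1, Proposition 3.3] ends by asserting that the optimal cost is in $L^\varsigma$, where $\varsigma$ is the exponent of [1, Assumption 2]. For constant volume that assumption holds for every $\varsigma>1$, but the assertion holds only for $\varsigma<\beta$. Admissibility in [1] asks only for some moment of order above $1$, so it is not affected in the present model.

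## 5 Exponential utility

By Proposition 4.1, $Q^*$ has expected exponential utility $-\infty$ for every $\gamma>0$ and every $\hat p>1$. We now determine whether other strategies can approach its performance.

### 5.1 Full liquidation for $\hat p>2$

**Proposition 5.1.** *Let Assumption 1 hold and let $\gamma>0$. Suppose that $Q\in\mathcal A$ satisfies $\mathbb Ee^{\gamma\Gamma(Q)}<\infty$.*

1. *If $\hat p>2$, then $Q_1=0$ almost surely.*
2. *If $\hat p=2$, then $|Q_1|\le(\ell-W_1)^+/\sqrt{2\gamma}$ almost surely.*

*For $\hat p>2$, therefore, $R(\gamma)$ equals the value of the classical IS order, and*
$$\lim_{\gamma\downarrow0}R(\gamma)=1>R(0).$$

*Proof.* Fix $\delta\in(0,1)$. For $t<1$ put $\theta=1-t$ and $d=(\ell-W_t)^+$, and consider the event
$$O_t=\Big\{d\le W_1-W_t\le d+\sqrt\theta,\ \ \sup_{t\le v\le1}|W_v-W_t|\le d+2\Big\}\subset\mathbf S .$$
The Brownian bridge on $[t,1]$ is independent of $W_1-W_t$ and stays in $[-1,1]$ with probability at least $c$. Hence
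$$\mathbb P(O_t\mid\mathcal F_t)\ge c\exp\big(-(d+\sqrt\theta)^2/(2\theta)\big).$$

On $O_t$ we have $Q_1=0$. It follows that $-\int_t^1Q\,dW=\int_t^1(W_v-W_t)Q'_v\,dv$ and $\int_t^1|Q'|^r\ge|Q_t|^r\theta^{-n}$. Young's inequality then gives, on $O_t$,
$$\Gamma(Q)\ge(1-\delta)|Q_t|^r\theta^{-n}-c_\delta(d+2)^p-\sigma\int_0^tQ\,dW .$$
The right side is $\mathcal F_t$-measurable. Thus
$$\log\mathbb E\big[e^{\gamma\Gamma(Q)}\mid\mathcal F_t\big]\ge\gamma(1-\delta)\frac{|Q_t|^r}{\theta^n}-\frac{(d+\sqrt\theta)^2}{2\theta}-O(1),$$
where the last term is almost surely bounded in $t$.

The left side converges almost surely to a finite limit as $t\uparrow1$. Multiply by $\theta^n$, let $t\uparrow1$ along a sequence, and then let $\delta\downarrow0$. For $n>1$ this gives $Q_1=0$. For $n=1$ it gives $2\gamma Q_1^2\le((\ell-W_1)^+)^2$.

If $Q_1=0$, then $C(Q)\ge1$. So for $\hat p>2$, Jensen's inequality gives $R(\gamma)\ge1$. The strategy $Q_t=1-t$ gives $R(\gamma)\le1+\gamma\sigma^2/6$. Finally, $R(0)<1$ by Lemma 3. ∎

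### 5.2 The rate of convergence for $\hat p\le2$

Define
$$G(x)=\int_0^x\min(1,v^{1-\beta})\,dv,\qquad R_{\rm mv}(\gamma)=\inf_{Q\in\mathcal A}\big(J(Q)+\gamma\operatorname{Var}\Gamma(Q)\big).$$

**Proposition 5.2.** *Let $1<\hat p\le2$ and let Assumption 1 hold. As $\gamma\downarrow0$, both $R(\gamma)-R(0)$ and $R_{\rm mv}(\gamma)-R(0)$ are bounded above and below by constant multiples of*
$$\gamma\,G(1/\gamma)\asymp\begin{cases}\gamma,&\beta>2,\\ \gamma\log(1/\gamma),&\beta=2,\\ \gamma^{\beta-1},&\beta<2.\end{cases}$$
*The first case holds for $\hat p\le3/2$. The third holds for $\hat p=2$, where $3/2<\beta<2$. For $\hat p=2$ and $\varepsilon\downarrow0$,*
$$\inf\big\{\operatorname{Var}\Gamma(Q):\ Q\in\mathcal A,\ J(Q)\le R(0)+\varepsilon\big\}\asymp\varepsilon^{-(2-\beta)/(\beta-1)}.\tag{18}$$

The proof uses four lemmas. We assume $r\le2$ for the rest of this section.

The first lemma shows that a nearly optimal strategy must pay the large costs of $Q^*$ as well. Since $J$ need not be convex, we work with the ratio $Q/Q^*$, in the manner of the simplified energy of Pinchover, Tertikas and Tintarev [11].

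**Lemma 7.** *For all $Q\in\mathcal A$, $m\le2$ and $0<\gamma\le1$,*
$$J(Q)-R(0)+\gamma\,\mathbb E\big[((\Gamma(Q)-m)^+)^2\big]\ge c\,\gamma\,G(1/\gamma).$$

*Proof.* By homogeneity and Taylor's formula, for $v\ne\bar v$,
$$D(v,\bar v)\asymp\min\big(|v-\bar v|^r,\ (v-\bar v)^2|\bar v|^{r-2}\big).\tag{19}$$
Let $\phi:\mathbb R\to[0,1]$ be the square of a smooth function, with $\phi=1$ on $(-\infty,\frac12]$ and $\phi=0$ on $[1,\infty)$. Then $\phi'^2\phi^{r-2}\le c$ on $\{\phi>0\}$.

On $[0,1)$ put $\xi=Q/Q^*$ and $\Delta=Q^*\phi(\xi)$. We have $0\le\Delta\le Q^*$ and
$$\Delta'=\big(\phi(\xi)-\xi\phi'(\xi)\big)(Q^*)'+\phi'(\xi)\,Q' ,$$
so $\Delta$ extends to an element of $\mathcal A_0$. Also,
$$Q'+aQ=Q^*\xi',\qquad \Delta'+a\Delta=Q^*\phi'(\xi)\,\xi' .$$
The second expression vanishes unless $\frac12<\xi<1$ and $\phi(\xi)>0$. Hence (19) gives $D(\Delta',-a\Delta)\le c\,D(Q',-aQ)$. Now use $|\Delta_1|^r\le C(\Delta)$, and apply (4) to both $\Delta$ and $Q$:
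$$(1-K)\,\mathbb E\,C(\Delta)\le J(\Delta)\le c\,(J(Q)-R(0)).$$

Where $\xi\le\frac12$ we have $(Q^*)'=\Delta'$. Where $\xi>\frac12$, Young's inequality gives
$$|(Q^*)'|^r\le2^r|aQ|^r\le c\,|Q'|^r+c\,D(Q',-aQ).$$
Integrating in time, we find a variable $\mathcal E\ge0$ such that
$$C(Q^*)\le c\,C(Q)+\mathcal E,\qquad \mathbb E\,\mathcal E\le c\,(J(Q)-R(0)).$$

By Lemma 1 and $m\le2$, there is a constant $c_1$ such that
$$H:=\big(C(Q^*)-c_1(1+\overline W^{\,p})\big)^+\le c_1(\Gamma(Q)-m)^++\mathcal E .$$
Considering which of the two terms on the right is larger, we get
$$\gamma\min(H,1/\gamma)^2\le\min(\gamma H^2,H)\le4c_1^2\gamma\,((\Gamma(Q)-m)^+)^2+2\mathcal E .$$
The variable $H$ does not depend on $Q$, $m$ or $\gamma$. By Proposition 4.1, $\mathbb P(H>v)\ge c\min(1,v^{-\beta})$. So the expectation of the left side is
$$2\gamma\int_0^{1/\gamma}v\,\mathbb P(H>v)\,dv\ge c\,\gamma\,G(1/\gamma).\qquad∎$$

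For the upper bound we follow $Q^*$ until $\Pi$ reaches a level $x\ge2$. Let
$$\tau=\inf\{s:\Pi_s\ge x\}.$$

**Lemma 8.** *We have*
$$x^2\,\mathbb E\big[w(Z_\tau);\ \tau<\infty\big]+\mathbb E\int_0^\tau w(Z_s)\Pi_s^2\,ds\le c\,G(x).$$

*Proof.* For $v>0$ let $\vartheta=\inf\{s:|Z_s|\le y_0,\ \Pi_s\ge v\}$. Optional stopping of $N$ gives $\mathbb E[\Pi_\vartheta^\beta;\vartheta<\infty]\le c$. Hence $\mathbb E[\Pi_\vartheta;\vartheta<\infty]\le c\min(1,v^{1-\beta})$.

The function $f$ is bounded below on $[-y_0,y_0]$. By (14), the conditional mean of $C_\infty-C_\vartheta$ is at most $V_\vartheta\le\Pi_\vartheta$. Therefore
$$\mathbb E\int_0^\infty\mathbf 1_{\{|Z_s|\le y_0,\ \Pi_s\ge v\}}\Pi_s\,ds\le c\,\mathbb E[C_\infty-C_\vartheta;\ \vartheta<\infty]\le c\min(1,v^{1-\beta}).$$
Integrating over $v\in(0,x)$ gives
$$\mathbb E\int_0^\tau\mathbf 1_{\{|Z_s|\le y_0\}}\Pi_s^2\,ds\le c\,G(x).$$
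The claim follows from Itô's formula for $w(Z)\Pi^2$ stopped at $\tau$, inequality (15) with $b=2$, and $G(x)\ge1$. ∎

Closing the position after $\tau$ would lose too much, because $\tau$ is finite on every path with $Q_1^0>0$. We need a continuation that rarely trades when the price is far below the minimum, and whose cost has an exponential moment. We build it from the drift of Brownian motion conditioned to end on a half-line. This is a classical Doob transform and an instance of Föllmer's drift [5].

**Lemma 9.** *Let $\widetilde W$ be a Brownian motion on $[0,1]$. There is an absolutely continuous process $\Xi$, adapted to $\widetilde W$, such that $\Xi_0=0$, $\Xi_1\ge\widetilde W_1$, and $\mathcal I=\int_0^1(\Xi'_t)^2dt$ satisfies $\mathbb Ee^{\mathcal I/8}\le\sqrt2$.*

*Proof.* The function $U(t,y)=-\log\Phi(y/\sqrt{1-t})$ is nonnegative and solves $U_t+\frac12U_{yy}=\frac12U_y^2$. Its derivative $U_{yy}$ is bounded when $t$ stays away from $1$. So the equation
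$$dX_t=-U_y(t,X_t)\,dt-d\widetilde W_t,\qquad X_0=0,$$
has a strong solution on $[0,1)$. Put $\Xi=X+\widetilde W$, so that $\Xi'=-U_y$. By Itô's formula,
$$\exp\Big(\tfrac12U(t,X_t)+\tfrac18\int_0^t(\Xi'_v)^2dv\Big)$$
is a positive local martingale starting at $\sqrt2$. This gives the moment bound, and so $\Xi$ extends to $t=1$. The paths of this local martingale are bounded. Hence $X_t/\sqrt{1-t}$ is almost surely bounded below, and $X_1\ge0$. ∎

Let $\Psi(v)=e^v-1-v$.

**Lemma 10.** *For every sufficiently small $\gamma>0$ there is $Q\in\mathcal A$ with*
$$J(Q)-R(0)+\gamma^{-1}\,\mathbb E\,\Psi(\gamma|\Gamma(Q)|)\le c\,\gamma\,G(1/\gamma).$$

*Proof. Step 1: the strategy.* Fix $x\ge2$ and let $Q=Q^*$ up to time $t_*=1-e^{-\tau}$. On $\{\tau<\infty\}$, apply Lemma 9 to
$$\widetilde W_v=e^{\tau/2}\big(W_{t_*+ve^{-\tau}}-W_{t_*}\big),\qquad 0\le v\le1,$$
which is independent of $\mathcal F_{t_*}$. Continue with $Q_{t_*+ve^{-\tau}}=Q^*_{t_*}q_v$, where
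$$q_v=\begin{cases}1-v,&Z_\tau>-1,\\ \min\big(1,(-Z_\tau-\Xi_v)^+\big),&Z_\tau\le-1.\end{cases}$$
On $\{\tau<\infty\}$ the event $\mathbf S$ coincides with $\{Z_\tau+\widetilde W_1\ge0\}$. Hence $Q_1=0$ on $\mathbf S$. The process $Q$ is bounded uniformly in $x$.

Let $\Theta=\int_0^1|q'_v|^r\,dv$, with $\Theta=0$ if $\tau=\infty$. The transaction cost after $t_*$ equals $\varrho_{t_*}^rx\Theta\le cx\Theta$. Put
$$O=\{\tau<\infty,\ Z_\tau>-1-\sqrt{\mathcal I}\}.$$
Since $|\Xi|\le\sqrt{\mathcal I}$, there is no trading after $t_*$ outside $O$. Since $r\le2$, it follows that $\Theta\le(1+\mathcal I)\mathbf 1_O$. In particular $Q\in\mathcal A$.

For $y\le-1$, Lemma 9 gives
$$\mathbb E\big[e^{\mathcal I/16};\ \mathcal I>(y+1)^2\big]\le\sqrt2\,e^{-(y+1)^2/16}\le c\,w(y).$$
For $y>-1$, the function $w$ is bounded below. Conditioning on $\mathcal F_{t_*}$ and using Lemma 8, we get
$$\mathbb E\big[e^{\Theta/16};\ O\big]\le c\,G(x)/x^2.\tag{20}$$

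*Step 2: the mean.* On $\{\tau<\infty\}\setminus O$ we have $Q_1=Q^*_{t_*}$. There we also have $Q_1^*\le Q_{t_*}^*\exp(ce^{-\tau})$, because $a$ is bounded below. Moreover $x=\Pi_\tau\le e^{n\tau}\le e^\tau$. So in all cases $(Q_1^*)^r-Q_1^r\le c\mathbf 1_O+c/x$. By (20),
$$J(Q)-R(0)\le c\,\mathbb E\big[x\Theta+\mathbf 1_O+1/x\big]\le c\,G(x)/x.\tag{21}$$

*Step 3: the cost before $t_*$.* Let $\lambda=1/(16x)$. By (14), the finite variation part of $e^{\lambda C_s}(1+2\lambda V_s)$ has differential $\lambda e^{\lambda C_s}(2\lambda V_s-1)\,dC_s$. This is nonpositive up to $\tau$, since $V_s\le x$ there. Hence on $\{s<\tau\}$, the conditional mean of $e^{\lambda(C_\tau-C_s)}-1$ given the past at time $s$ is at most $2\lambda V_s$. Therefore
$$\mathbb E\,\Psi(\lambda C_\tau)=\lambda\,\mathbb E\int_0^\tau\big(e^{\lambda(C_\tau-C_s)}-1\big)\,dC_s\le2\lambda^2\,\mathbb E\int_0^\tau f(Z_s)^{p+1}\Pi_s^2\,ds.$$
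By Lemma 8 and $f^{p+1}\le cw$,
$$\mathbb E\,\Psi(\lambda C_\tau)\le c\,G(x)/x^2.\tag{22}$$

*Step 4: choice of $x$.* Put $L=1+|\int_0^1Q\,dW|$. By (6), there is $c_2\ge1$, independent of $x$, such that
$$|\Gamma(Q)|\le c_2(C_\tau+x\Theta+L).$$
Take $x=1/(48c_2\gamma)$, so that $\lambda=3c_2\gamma$. Convexity gives
$$\Psi(\gamma|\Gamma(Q)|)\le\Psi(\lambda C_\tau)+\Psi(\Theta/16)+\Psi(\lambda L).$$
The first two terms have mean at most $cG(x)/x^2$, by (22) and (20). Since $Q$ is uniformly bounded, $\mathbb E\Psi(\lambda L)\le\lambda^2\mathbb E\Psi(L)\le c/x^2$. Together with (21) and $G(x)\le G(1/\gamma)$, this proves the lemma. ∎

*Proof of Proposition 5.2.* For any $Q\in\mathcal A$,
$$\frac1\gamma\log\mathbb Ee^{\gamma\Gamma(Q)}\le J(Q)+\frac1\gamma\mathbb E\Psi(\gamma|\Gamma(Q)|),\qquad \gamma\operatorname{Var}\Gamma(Q)\le\frac2\gamma\mathbb E\Psi(\gamma|\Gamma(Q)|).$$
So Lemma 10 gives both upper bounds.

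For the lower bound on $R(\gamma)$, take $Q\in\mathcal A$ and let $m=\gamma^{-1}\log\mathbb Ee^{\gamma\Gamma(Q)}$. If $m>2$, then $m-R(0)>1\ge\gamma G(1/\gamma)$. If $m\le2$, the identity $\mathbb Ee^{\gamma(\Gamma(Q)-m)}=1$ gives
$$m-J(Q)=\frac1\gamma\,\mathbb E\,\Psi\big(\gamma(\Gamma(Q)-m)\big)\ge\frac\gamma2\,\mathbb E\big[((\Gamma(Q)-m)^+)^2\big].$$
Lemma 7 then yields $m-R(0)\ge c\gamma G(1/\gamma)$. The lower bound on $R_{\rm mv}(\gamma)$ follows in the same way, using Lemma 7 with $m=J(Q)$.

The ranges of $\beta$ come from Proposition 3.1. It remains to prove (18). For $\hat p=2$ we have shown that, for some $c_3$ and all small $\gamma$,
$$c_3^{-1}\gamma^{\beta-1}\le R_{\rm mv}(\gamma)-R(0)\le c_3\gamma^{\beta-1}.$$
With $\gamma^{\beta-1}=2c_3\varepsilon$, the left inequality shows that every strategy in (18) has variance at least $\varepsilon/\gamma$. With $\gamma^{\beta-1}=\varepsilon/(2c_3)$, the right inequality provides such a strategy with variance at most $\varepsilon/\gamma$. In both cases $\varepsilon/\gamma\asymp\varepsilon^{-(2-\beta)/(\beta-1)}$. ∎

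## 6 Conclusion

In the Brownian model with constant volume and under Assumption 1, a minimum closing price lowers the expected cost of an IS order and gives its optimal strategy a Pareto tail. The minimum price, the volatility and the permanent impact affect only the constant $c_*$, not the index $\beta$. The risk neutral value is the limit of the exponential utility values exactly when $\hat p\le2$.

Our bounds do not decide the sign of $\beta-2$ for $3/2<\hat p<2$. We also determine only the order of $R(\gamma)-R(0)$, not a leading constant or the optimal risk averse strategy. The stochastic volatility model of [1, Section 4] and the three orders of [1] that suspend trading are not covered. Their tail indices may differ, since both small volatility and a trading barrier change how the price can linger near the minimum.
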